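# The Price of Unconditional Priority in Cognitive Cloud Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cognitive data center model of Ni, Zhang and Li, online tasks preempt batch tasks and are accepted whenever they fit. We ask how much an online task must pay for this rule to be optimal when the provider is free to refuse it. For convex nondecreasing batch holding costs and interruption costs below an explicit level, we give a fee that suffices for a center that starts empty, under the discounted and the average criterion. The fee does not depend on the holding cost, the batch arrival rate or the buffer size. For average reward and free interruptions, it is the batch price of the virtual machine (VM) time that the task uses, divided by $1-U$, where $U$ is the online utilization. Suppose that at least two online tasks fit, that batch tasks may fill all VMs, and that the interruption cost obeys a somewhat stronger limit. Then no smaller fee works for all batch workloads with the same revenue per unit of VM time. For average reward we also bound the profit lost at lower fees, and we give a sufficient fee for arbitrary interruption costs.

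## I. Introduction

A cloud provider can fill the capacity left over by online services with batch work, and suspend that work when online demand returns. Ni, Zhang and Li [1] describe this arrangement by a Markov decision process. An online task takes $b$ VMs and preempts batch tasks if necessary. The provider pays for interruptions and for holding tasks, and decides which batch tasks to admit.

The action space in [1] also allows an online task to be refused. However, online tasks earn nothing there, and they are accepted by assumption whenever they fit. We call this rule *unconditional priority* and ask what fee justifies it.

A first guess is that an online task should pay for its interruptions and for the batch revenue that its VMs could have earned. This ignores the tasks already admitted. They cannot be evicted, and they accumulate holding cost while they wait. Since that cost may be any convex function, it is not evident that one fee can cover all cases.

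The closest earlier results concern *preferred classes* in loss systems, that is, classes which an optimal policy admits whenever possible. With equal service rates, the class paying most is preferred [2]. For unequal rates, sufficient conditions are given in [3], [4]. These systems have no queue, so an admission does not delay work already accepted. Preemptive loss systems are treated in [5], [6]. Brouns and van der Wal [7] prove threshold structure for a preemptive queue with one server, a common service rate and the option to abort jobs. We know of no fee condition for the multi-server queue of [1].

The contributions are as follows.

1. Under a limit on the interruption cost, stated as (1) below, an explicit fee makes unconditional priority optimal from the empty state (Theorem 1). The main tool is a weighted maximum principle for the harm done by one online task.
2. This fee is the smallest that works for all batch workloads with a given revenue per unit of VM time, under the conditions listed in Theorem 2.
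3. For average reward and under (1), the loss at lower fees is bounded in terms of the Erlang distribution alone (Theorem 3). With free interruptions and a fixed online load below one, any fixed markup over the batch price makes the loss exponentially small in $C/b$, where $C$ is the number of VMs.
4. For average reward, a second explicit fee suffices with no limit on the interruption cost (Theorem 4).

A factor of the form $1/(1-U)$ is familiar as the slowdown caused by preemptive interruptions [8]. Here it appears as an exact worst-case markup.

## II. Model Description and Analysis

### A. The Data Center with an Online Fee

We use the decision process of [1], writing $(i,n,N)$ for its $(n_1,n_2,N_1)$, and add a fee for online tasks.

1. There are $C=Nb$ VMs. Online tasks arrive in a Poisson stream of rate $\lambda_1$, occupy $b$ VMs, and finish at rate $\nu=b\mu_1$. Batch tasks arrive in a Poisson stream of rate $\lambda_2$, occupy one VM, and finish at rate $\mu_2$. Service times are exponential.
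2. In state $(i,n)$ there are $i\le N$ online and $n$ batch tasks. The capacity left for batch tasks is $c_i=C-bi$, and $m(i,n)=\min(n,c_i)$ of them are in service.
3. A batch arrival is either refused or admitted for an immediate reward $R>0$. At most $K$ batch tasks may be present. The cap $K\ge1$ is finite but arbitrary; Remark 1 treats the unlimited buffer.
4. An online arrival is lost if $i=N$. Otherwise it is either refused or admitted for a fee $R_1$. Admission interrupts $C_v(i,n)=m(i,n)-m(i+1,n)\le b$ batch tasks, at cost $r\ge0$ each. We set $C_v(N,n)=0$ and $\kappa=\lambda_1r$.
5. Holding cost accrues at rate $f(n)$, where $f$ is convex and nondecreasing with $f(0)=0$. Remark 2 adds a holding cost for online tasks.

For $\alpha>0$ the objective is the expected $\alpha$-discounted reward from $(0,0)$. The case $\alpha=0$ stands for the long-run average reward. Let $J$ be the optimal value, and let $J^0\le J$ be the best value under unconditional priority. We say that *unconditional priority is optimal* if $J=J^0$.

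Most results assume
$$\frac{\lambda_1r}{\mu_2}\le\min\Big\{R,\ \frac{f(1)}{\alpha+\mu_2}\Big\}.\tag{1}$$
The left side bounds the expected interruption cost of one batch task. The right side compares it with the task's reward and with its least possible expected holding cost. Condition (1) holds when $r=0$, and it holds for the parameters of Tables III–VIII of [1].

### B. Optimality Equations

For a function $X(i,n)$, define
$$d(i,n)=X(i,n-1)-X(i,n),\qquad p(i,n)=X(i-1,n)-X(i,n).$$
We use the conventions $p(0,n)=p(N+1,n)=d(i,0)=0$ and $d(i,K+1)=\infty$. Put
$$\begin{aligned}\mathcal HX(i,n)={}&i\nu\,p(i,n)-\lambda_1p(i+1,n)-\kappa C_v(i,n)\\&+\mu_2m(i,n)d(i,n)+\lambda_2\big(R-d(i,n+1)\big)^+.\end{aligned}$$
Under unconditional priority, and leaving out the fees, the optimality equation is
$$F(i,n):=\alpha X(i,n)+g+f(n)=\mathcal HX(i,n).\tag{2}$$
If $\alpha>0$, then $g=0$ and $X$ is the value function. If $\alpha=0$, then $g$ is the optimal gain and $X$ is a relative value function.

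Every stationary policy reaches $(0,0)$ from every state, so the usual theory of finite unichain models applies [9]. The equation has a solution, maximizing actions are optimal, and a supersolution bounds the optimal value from above.

**The fees.** Let $Y(i)$ and $g_1$ be the corresponding value and gain for a unit reward per online admission. Set $\gamma_i=1+Y(i)-Y(i-1)$ for $1\le i\le N$, and $\gamma_0=\gamma_{N+1}=0$. Thus $\gamma_i$ is the part of a fee that remains after allowing for the later arrival which the task may block. We have
$$\alpha Y(i)+g_1=\lambda_1\gamma_{i+1}+i\nu(1-\gamma_i).\tag{3}$$
Write $T_i=i\nu\gamma_i-\lambda_1\gamma_{i+1}$. Differencing (3) gives
$$\alpha\gamma_i+T_i-T_{i-1}=\alpha+\nu,\qquad 1\le i\le N,\tag{4}$$
and summing (4) gives
$$T_i=N\nu\gamma_N-(N-i)(\alpha+\nu)+\alpha\sum_{j>i}\gamma_j.\tag{5}$$

The tridiagonal system (4) has a strictly dominant diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative, and $\gamma_i>0$. The vector $1-\gamma$ solves the same system with right side $\lambda_1\mathbf 1\{i=N\}$. So it is nonnegative and nonzero, and its maximum cannot occur at an index $i<N$. Together with (5) at $i=0$, this yields
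$$\gamma_i\ge\gamma_N\quad(1\le i\le N),\qquad \frac1{\gamma_N}\ge1+\frac{\lambda_1}{N(\alpha+\nu)}.\tag{6}$$
Elimination gives $\gamma_N=1-x_N$, where
$$x_0=0,\qquad x_i=\frac{\lambda_1}{\alpha+\lambda_1+i\nu-(i-1)\nu x_{i-1}}.\tag{7}$$

Let $I$ have the Erlang distribution $q_i\propto(\lambda_1/\nu)^i/i!$ on $\{0,\dots,N\}$. The *online utilization* is $U=\mathbb EI/N$, and the *online load* is $\rho=\lambda_1/(C\mu_1)\ge U$. For $\alpha=0$ we have $g_1=N\nu U$, so (3) at $i=N$ gives
$$\gamma_N=1-U.\tag{8}$$

**The batch revenue.** Define
$$w_i=\mu_2Rc_i-\kappa b\quad(i<N),\qquad w_N=0.$$
This is the net revenue rate when batch tasks fill the available VMs. With $y=(c_i-n)^+$,
$$w_i-\big[\mu_2R\,m(i,n)-\kappa C_v(i,n)\big]=\mu_2Ry-\kappa\min(b,y).\tag{9}$$
Under (1), the right side is nonnegative and nondecreasing in $y$.

## III. Optimality of Unconditional Priority

### A. The Harm Done by One Online Task

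**Lemma 1:** Assume (1). For every cap $L\le K$, equation (2) with cap $L$ has a solution such that $d\ge0$, $p\ge0$, and $d(i,n)$ is nondecreasing in $i$ and in $n$. In particular, $p(i,n)$ is nondecreasing in $n$.

*Proof:* See the Appendix. ∎

Monotonicity of this kind is classical in admission control [10], [11]. It is stated for the present model in [1], where the computation concerns states with all VMs busy. We need it in all states and for every cap.

**Lemma 2:** Suppose that $\alpha X+g+f\ge\mathcal HX$ in all states, and that
$$p(i,n)+br\le\gamma_iR_1\qquad(1\le i\le N,\ 0\le n\le K).$$
Then $J\le X(0,0)+R_1Y(0)$ if $\alpha>0$, and $J\le g+R_1g_1$ if $\alpha=0$.

*Proof:* Let $Z=X+R_1Y$. Measured by $Z$, the advantage of admitting an online task in state $(i-1,n)$ is
$$R_1-rC_v(i-1,n)+Z(i,n)-Z(i-1,n)=\gamma_iR_1-p(i,n)-rC_v(i-1,n).\tag{10}$$
This is nonnegative. Hence $(Z,\,g+R_1g_1)$ is a supersolution also for the problem in which online tasks may be refused. ∎

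The next lemma is the maximum principle. It uses neither (1) nor any property of $f$.

**Lemma 3:** Let $X$ solve (2) with any cap and any function $f$. Let
$$M=\max_{1\le j\le N,\ k}\frac{p(j,k)+br}{\gamma_j}$$
be attained at $(i,n)$. If
$$M>br+\frac{\kappa b}{\alpha+\nu}\qquad\text{and}\qquad M\gamma_N\ge br,\tag{11}$$
then
$$F(i-1,n)\ge(\alpha+N\nu)(M\gamma_N-br).\tag{12}$$

*Proof:* Work at the fixed level $n$ and define:

- $P_j=p(j,n)+br$ for $1\le j\le N$, and $P_0=P_{N+1}=0$;
- $u_j=b-C_v(j,n)\ge0$ for $j<N$, and $u_N=0$;
- $\Phi_j=\mu_2m(j,n)d(j,n)+\lambda_2(R-d(j,n+1))^+$.

Equation (2) becomes
$$F(j,n)=j\nu P_j-\lambda_1P_{j+1}-j\nu br+\kappa u_j+\Phi_j.\tag{13}$$
Here $P_j\le M\gamma_j$ for all $j$, with equality at $j=i$. The definition of $F$ also gives
$$F(i-1,n)-F(i,n)=\alpha(M\gamma_i-br).\tag{14}$$
By (6) and (14), it is enough to prove $F(i,n)\ge N\nu(M\gamma_N-br)$.

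**Case 1:** $i=N$. Since $m(N,n)=0$, we have $\Phi_N\ge0$, and (13) gives the claim.

**Case 2:** $i<N$. Put $x=C_v(i-1,n)=m(i-1,n)-m(i,n)$. By (13),
$$F(i-1,n)-F(i,n)\le M(T_{i-1}-T_i)+\nu br+\kappa(b-x)+\Phi_{i-1}-\Phi_i.$$
Substituting (4) and (14), we obtain
$$(\alpha+\nu)(M-br)\le\kappa(b-x)+\Phi_{i-1}-\Phi_i.\tag{15}$$

The level $n$ maximizes $p(i,\cdot)$, and $d(i,k)-d(i-1,k)=p(i,k)-p(i,k-1)$. Therefore
$$d(i-1,n)\le d(i,n),\qquad d(i-1,n+1)\ge d(i,n+1).$$
At the lowest and highest levels, the corresponding inequality holds by our conventions. It follows that $\Phi_{i-1}-\Phi_i\le\mu_2x\,d(i,n)$.

Let $z=(\alpha+\nu)(M-br)/b$, so that $z>\kappa$ by (11). Then (15) gives
$$bz\le\kappa(b-x)+\mu_2x\,d(i,n).$$
This forces $x>0$ and $\mu_2d(i,n)\ge z$. Since $x>0$ means $n>c_i$, we have $m(i,n)=b(N-i)$, and so
$$\Phi_i\ge(N-i)(\alpha+\nu)(M-br).$$
Now (13) and (5) give
$$\begin{aligned}F(i,n)&\ge MT_i-i\nu br+(N-i)(\alpha+\nu)(M-br)\\&=N\nu(M\gamma_N-br)+\alpha\sum_{j=i+1}^N(M\gamma_j-br).\end{aligned}$$
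The last sum is nonnegative by (6) and (11). ∎

A provider who may refuse online tasks could also choose to hold a longer batch queue than before. To deal with such queues, we continue $X$ linearly.

**Lemma 4:** Assume (1), and let $X$ be a solution with cap $L\le K$ having the properties in Lemma 1. Define
$$\hat X(i,n)=X(i,\min(n,L))-R(n-L)^+,$$
$$v_i=w_i-F(i,L)+i\nu\,p(i,L)-\lambda_1p(i+1,L).\tag{16}$$
Then $\hat X$ satisfies (2), with cap $K$, at all levels $n\le L$, and
$$\mathcal H\hat X(i,n)\le F(i,L)+v_i\qquad(n>L).\tag{17}$$
Moreover, $v_i^+$ is nonincreasing in $i$.

*Proof:* Above level $L$, the differences of $\hat X$ are $R$ in the batch direction and $p(i,L)$ in the online direction. So the batch arrival term vanishes for $n\ge L$. This proves the first claim, and with (9) it proves (17).

Put $y_i=(c_i-L)^+$. By (2) and (9),
$$v_i=\big[\mu_2Ry_i-\kappa\min(b,y_i)\big]+\mu_2m(i,L)\big(R-d(i,L)\big).$$
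The bracket is nonincreasing in $i$. Suppose that $v_{i+1}>0$.

If $y_{i+1}>0$, then $m(i,L)=m(i+1,L)=L$, and $v_i\ge v_{i+1}$ because $d$ is nondecreasing in $i$. If $y_{i+1}=0$, then $0<R-d(i+1,L)\le R-d(i,L)$ and $m(i+1,L)\le m(i,L)$. Again $v_i\ge v_{i+1}$. ∎

### B. Optimal Result

**Theorem 1:** Let $\alpha\ge0$ and assume (1). Unconditional priority is optimal whenever
$$R_1\ge R_1^*:=\frac1{\gamma_N}\left(\frac{C\mu_2R-\lambda_1br}{\alpha+C\mu_1}+br\right).\tag{18}$$
For the average criterion this fee is
$$R_1^*=\frac{\mu_2R/\mu_1+(1-\rho)\,br}{1-U}.$$

*Proof:* Let $X$ be the solution from Lemma 1 with cap $K$.

**Step 1: Choice of a level.** Let $D$ be the largest $n\le K$ with $d(0,n)<R$. By Lemma 1, the batch arrival term vanishes for every $i$ at all levels $n\ge D$. From (2), $p\ge0$ and (9),
$$F(0,D)\le\mu_2R\,m(0,D)-\kappa C_v(0,D)\le w_0.$$
Let $L$ be the largest level in $[D,K]$ with $F(0,L)\le w_0$. The restriction of $X$ to $n\le L$ solves (2) with cap $L$. Since $p\ge0$, we have $F(i,L)\le w_0$ for every $i$.

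**Step 2: The fee covers the harm up to level $L$.** Define $M$ as in Lemma 3 for this restriction. By Lemma 1, it is attained at some state $(i,L)$.

Condition (1) gives $w_0\ge(N-1)\kappa b\ge0$, so $\gamma_NR_1^*\ge br$. With $a=\lambda_1/(\alpha+\nu)$, inequality (6) also gives
$$R_1^*\ge br\Big(1+\frac aN\Big)\Big(1+\frac{(N-1)a}N\Big)\ge br+\frac{\kappa b}{\alpha+\nu}.$$
If $M>R_1^*$, then (11) holds, and (12) gives $F(i-1,L)>w_0$. This contradicts Step 1. Hence
$$p(i,n)+br\le\gamma_iR_1\qquad(1\le i\le N,\ n\le L).\tag{19}$$

**Step 3: Longer queues.** The continuation $\hat X$ of Lemma 4 satisfies (19) at all levels, and $\hat X(0,0)=X(0,0)$. By Lemma 2, it remains to show that $\hat X$ is a supersolution at levels $n>L$. We may assume $L<K$. At these levels,
$$\alpha\hat X(i,n)+g+f(n)=F(i,L)+\Delta_n,\qquad \Delta_n:=f(n)-f(L)-\alpha R(n-L).$$
We have $d(0,L+1)\ge R$ and $F(0,L+1)>w_0$. Therefore
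$$\Delta_{L+1}\ge F(0,L+1)-F(0,L)>w_0-F(0,L)\ge v_0^+.$$
Convexity of $f$ and Lemma 4 give $\Delta_n\ge(n-L)\Delta_{L+1}\ge v_0^+\ge v_i$. By (17), $\hat X$ is a supersolution, and so $J\le J^0$.

The formula for $\alpha=0$ follows from (8). ∎

**Remark 1:** For $\alpha>0$, Theorem 1 also holds for the unlimited buffer of [1]. A policy for that buffer can be imitated under cap $K$ by copying its decisions in a coupled simulation, except that all batch arrivals after the $K$th are refused. Costs do not increase, because $f$ and $C_v$ are nondecreasing in $n$. The lost reward is at most $R\sum_{k>K}(\lambda_2/(\lambda_2+\alpha))^k$. Thus $J$ and $J^0$ converge to their unlimited-buffer values as $K\to\infty$.

**Remark 2:** An extra holding cost $f_1(i)$ adds to $X$ a function of $i$ alone. Its differences in $i$ solve the system (4) with right side $f_1(i)-f_1(i-1)$. Since that system has a nonnegative inverse, Theorem 1 remains true with $R_1^*$ increased by
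$$\max_i\frac{f_1(i)-f_1(i-1)}{\alpha+\nu}.$$

The fee (18) involves $\mu_2$ and $R$ only through $\mu_2R$, the batch revenue per unit of VM time. We now show that this information does not support a smaller fee.

**Theorem 2:** Let $N\ge2$ and $K\ge C$. Fix $\alpha\ge0$, $b$, $\lambda_1$, $\mu_1$, $\lambda_2$, $r$, and a revenue rate $\omega>(1+1/N)\lambda_1r$. Define $R_1^*$ by (18) with $\mu_2R=\omega$. For every $R_1<R_1^*$ there are a linear holding cost and a pair $(\mu_2,R)$ with $\mu_2R=\omega$ for which (1) holds and $J>J^0$.

*Proof:* Take $f(n)=hn$ with $\kappa<h<\omega-\kappa/N$. Since $C(\omega-\kappa/N)=w_0$, we can choose $h$ so close to its upper limit that
$$\gamma_NR_1<\frac{hC}{\alpha+N\nu}+br.\tag{20}$$
Let $\mu_2\to\infty$ with $R=\omega/\mu_2$. Then (1) eventually holds.

**Step 1: The limit of $X$.** Take $X$ from Lemma 1, normalized by $X(0,0)=0$ if $\alpha=0$. The reward rates and the mean times to reach $(0,0)$ are bounded uniformly over policies and large $\mu_2$. So $X$ and $g$ stay bounded. The batch arrival term in (2) lies in $[0,\lambda_2R]$ and tends to zero.

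Consider any limit point of $(X,g)$. At level $0$ it solves the value equation of the online chain with zero rewards. Hence $g=0$ and $X(i,0)=0$. For $i<N$ and $n\ge1$, equation (2) gives $d(i,n)=O(1/\mu_2)$. Thus $X(i,n)\to0$ for all $i<N$. Equation (2) at $i=N$ then gives
$$p(N,n)\to\frac{hn}{\alpha+N\nu}.\tag{21}$$

**Step 2: Batch tasks can fill the center.** Since $N\ge2$, we have $p(1,n)\to0$. For $1\le n\le C$, equation (2) at $i=0$ gives
$$\mu_2d(0,n)\to h+\frac{\kappa C_v(0,n)}n\le h+\frac\kappa N<\omega.$$
For large $\mu_2$, the optimal rule under unconditional priority therefore admits batch tasks at $(0,0),\dots,(0,C-1)$. A run of $C$ batch arrivals followed by $N-1$ online arrivals leads to $(N-1,C)$.

**Step 3: A profitable refusal.** By (20) and (21), the advantage (10) of admitting an online task at $(N-1,C)$ is negative for large $\mu_2$. Change that one decision to a refusal. The state is still reachable from $(0,0)$, and hence recurrent. This policy improvement step strictly increases the discounted value at $(0,0)$, or the gain if $\alpha=0$. ∎

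**Remark 3:** For $\alpha=r=0$, the batch price of the VM time used by one online task is $\mu_2R/\mu_1$. For $N\ge2$ and $K\ge C$, Theorems 1 and 2 show that the worst-case markup on this price is exactly $1/(1-U)$. At a fixed load $\rho$, standard asymptotics of the Erlang formula [12] give, as $N\to\infty$,
$$\frac1{1-U}\sim\begin{cases}1/(1-\rho),&\rho<1,\\ \sqrt{\pi N/2},&\rho=1,\\ (\rho-1)N,&\rho>1.\end{cases}$$

## IV. Bound Analysis for the Average Reward

Throughout this section $\alpha=0$.

### A. The Loss at Lower Fees

The state used in Theorem 2 is visited rarely. This suggests that a much smaller fee may make unconditional priority nearly optimal. Let
$$R_0=\frac{\mu_2R}{\mu_1}+br$$
be the first guess from the Introduction. Since $\lambda_1(1-q_N)=N\nu U$,
$$\frac{\mathbb Ew_I}{N\nu}+br=(1-U)R_0.\tag{22}$$

**Theorem 3:** Assume (1) and let $\tau\ge\mathbb Ew_I$. If
$$R_1\ge R_0+\frac{\mathbb E(\tau-w_I)^+}{C\mu_1(1-U)},\tag{23}$$
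then
$$J-J^0\le\mathbb E(w_I-\tau)^+.$$

The choice $\tau=w_0$ gives Theorem 1 for $\alpha=0$.

*Proof:* Let $g$ be the gain in (2). In steady state, batch tasks are admitted and completed at the same rate, so (9) gives $g\le\mathbb Ew_I$. Put
$$\varphi=\tau-g\ge0,\qquad\tilde f=\min(f,\varphi),$$
and let $(\tilde X,\tilde g)$ solve (2) with the cost $\tilde f$.

**Step 1: The effect of truncating the cost.** Let $L\le K$ be the largest level with $f(L)\le\varphi$, and put $\Delta=\varphi-f(L)\ge0$. Let $X$ be the solution from Lemma 1 for the cost $f$ and the cap $L$. Its gain $g_L$ is at most $g$. By Lemma 4, in all states,
$$\mathcal H\hat X(i,n)\le g_L+\tilde f(n)+(v_i-\Delta)^+.$$
Average this under the stationary law of a policy attaining $\tilde g$. The online coordinate has law $q$, so
$$\tilde g\le g_L+\sum_iq_i(v_i-\Delta)^+.$$

By Lemma 4, the set $\{i:v_i>\Delta\}$ is empty or of the form $\{0,\dots,k\}$. In the second case, the balance relation $q_i\lambda_1=q_{i+1}(i+1)\nu$ makes the $p$ terms in (16) telescope:
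$$\sum_{i\le k}q_i(v_i-\Delta)=\sum_{i\le k}q_i(w_i-g_L-\varphi)-q_k\lambda_1p(k+1,L).$$
In both cases, $\sum_iq_i(v_i-\Delta)^+\le\mathbb E(w_I-g_L-\varphi)^+$. Therefore
$$\tilde g+\varphi\le\mathbb E\max(w_I,g_L+\varphi)\le\mathbb E\max(w_I,\tau).\tag{24}$$

**Step 2: The fee suffices for the truncated cost.** The cost $\tilde f$ need not be convex, but Lemma 3 still applies to $\tilde X$. By (8) and (22), assumption (23) reads
$$N\nu(\gamma_NR_1-br)\ge\mathbb E\max(w_I,\tau).$$
The right side is nonnegative, and $R_1\ge R_0\ge br+\kappa b/\nu$. If the maximum $M$ for $\tilde X$ exceeded $R_1$, then (11) would hold. Inequality (12) would then give $\tilde g+\tilde f(n)>\mathbb E\max(w_I,\tau)$ for some $n$, contrary to (24). So $M\le R_1$.

**Step 3: Conclusion.** Since $f\ge\tilde f$, the pair $(\tilde X,\tilde g)$ is a supersolution for $f$. Lemma 2 and (24) give
$$J-J^0\le\tilde g-g\le\mathbb E(w_I-\tau)^+.\qquad∎$$

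**Corollary 1:** Let $r=0$ and $z\ge0$. If
$$R_1\ge R_0\left(1+\frac{z+\sqrt{\pi/2}}{(1-U)\sqrt N}\right),$$
then
$$J-J^0\le b\mu_2R\sqrt{\pi N/2}\;e^{-z^2/2}.$$

*Proof:* For a Poisson law with parameter $s$, truncated to $\{0,\dots,N\}$,
$$\mathbb EI(I-1)=s\,\mathbb E[I;I<N]\le s\,\mathbb P(I<N)\,\mathbb EI=(\mathbb EI)^2.$$
Its variance is therefore at most $N$. Exponential tilting only changes $s$, so the cumulant generating function of $I$ has second derivative at most $N$. Chernoff's bound gives $\mathbb P(\mathbb EI-I\ge y)\le e^{-y^2/(2N)}$ for $y\ge0$.

Take $\tau=\mathbb Ew_I+b\mu_2Rz\sqrt N$. Integrating the tail bound yields
$$\mathbb E(w_I-\tau)^+\le b\mu_2R\sqrt{\pi N/2}\;e^{-z^2/2}.$$
Consequently
$$\mathbb E(\tau-w_I)^+=\tau-\mathbb Ew_I+\mathbb E(w_I-\tau)^+\le b\mu_2R\sqrt N\big(z+\sqrt{\pi/2}\big).$$
Theorem 3 now applies. ∎

For fixed $\rho<1$ and $\varepsilon>0$, the fee $(1+\varepsilon)R_0$ allows $z$ of order $\sqrt N$. The loss, measured in units of $b\mu_2R$, is then exponentially small in $N$, uniformly in $f$, $\lambda_2$ and $K$.

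### B. Arbitrary Interruption Costs

Lemma 3 does not use (1), and this allows a bound for every $r$.

**Theorem 4:** For $\alpha=0$ and any $r\ge0$, unconditional priority is optimal whenever
$$R_1\ge\max\Big\{\frac{R_0}{1-U},\ \Big(b+\frac{\lambda_1}{\mu_1}\Big)r\Big\}.$$

*Proof:* Let $(X_0(n),g_0)$ solve the problem without online traffic, with differences $d_0(n)$. Lemma 1 with $\lambda_1=0$ shows that $d_0$ is nonnegative and nondecreasing. Let $D_0$ be the largest level with $d_0(n)<R$.

Let $\hat X_0$ have differences $\hat d=\min(d_0,R)$. It solves the same problem, with the same gain, for the cost
$$\hat f(n)=\begin{cases}f(n),&n\le D_0,\\ \mu_2R\min(n,C)-g_0,&n>D_0.\end{cases}$$
For $n\ge D_0$, the optimality equation reads $f(n)+g_0=\mu_2\min(n,C)d_0(n)$. Since $f$ is nondecreasing, it follows that $\hat f\le f$ and $\hat f+g_0\le C\mu_2R$.

Now restore the online traffic and keep the cost $\hat f$. Step A-4 of the Appendix gives a solution $(X,\hat g)$ of (2) with $d\ge\hat d$ and $\hat g\le g_0$. In particular, $d(i,n)\ge R$ for $n>D_0$. So $\hat g$ is attained by a policy that stays at levels $n\le D_0$, where $\hat f=f$. Hence $\hat g\le g$.

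For this solution $F\le C\mu_2R$. If $M>R_1$, then (11) holds and (12) gives $F>C\mu_2R$ in some state, a contradiction. Thus $M\le R_1$. Since $f\ge\hat f$, Lemma 2 gives $J\le\hat g+R_1g_1\le J^0$. ∎

## V. Numerical Analysis

Table I lists the markup of Remark 3, computed from the Erlang formula.

**Table I. The worst-case markup $1/(1-U)$**

| $N$ | $\rho=0.5$ | $\rho=1$ | $\rho=2$ |
|---|---|---|---|
| 2 | 1.67 | 2.50 | 4.33 |
| 10 | 1.96 | 4.66 | 13.2 |
| 100 | 2.00 | 13.2 | 104 |

The main example of [1] has $C=10$, $b=5$, $\lambda_1=1$, $\mu_1=6$, $\lambda_2=2$, $\mu_2=8$, $R=5$, $r=0.5$ and $\alpha=0.1$. Its holding cost is $i^2+n^2$. Condition (1) holds, and (7) gives $\gamma_2\approx0.9834$. By Theorem 1 and Remarks 1 and 2, a sufficient fee is
$$\frac1{\gamma_2}\Big(\frac{397.5}{60.1}+2.5\Big)+\frac3{30.1}\approx9.37.$$

According to Tables III and IV of [1], the state $(1,19)$ is reachable and
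$$X(1,19)-X(2,19)\approx56.46-50.29=6.17.$$
By (10), refusing an online task there is profitable at fees below about $(6.17+2.5)/\gamma_2\approx8.8$. On these published values, our fee is within 7% of the smallest sufficient fee for this instance, and it is obtained without value iteration.

## VI. Conclusion and Discussion

Under (1), the fee that justifies unconditional priority can be set without knowing the batch holding cost. The reason is that optimal batch admission keeps the cost rate of the longest queue below the revenue rate of the whole center. The maximum principle converts this into a bound on the harm done by one online task. For average reward and free interruptions, exact optimality can require the markup $1/(1-U)$. At a fixed online load below one, however, a markup tending to one already makes the loss vanish as $N$ grows.

Three questions remain open here. We have not determined the smallest fee when (1) fails. Theorem 2 does not cover $N=1$ or $\mu_2R\le(1+1/N)\lambda_1r$. We also do not know how tight Theorem 3 is for $\tau<w_0$.

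## Appendix: Verification of Lemma 1 and the Comparison in Theorem 4

We use value iteration, treating each event separately as in [11]. The argument allows $\lambda_1=0$.

**Step A-1: The iteration.** Let $\alpha>0$, let the cap be $L$, and put $\Lambda=\lambda_1+N\nu+\lambda_2+C\mu_2$. Equation (2) says that $X$ is the fixed point of the monotone contraction
$$\mathcal TX=\frac{-f+\lambda_2\mathcal AX+\mathcal EX+\mathcal SX}{\alpha+\Lambda},$$
where
$$\begin{aligned}\mathcal AX(i,n)&=X(i,n)+(R-d(i,n+1))^+,\\ \mathcal EX(i,n)&=(\lambda_1+N\nu)X(i,n)+i\nu\,p(i,n)-\lambda_1p(i+1,n),\\ \mathcal SX(i,n)&=C\mu_2X(i,n)+\mu_2m(i,n)d(i,n)-\kappa C_v(i,n).\end{aligned}$$
For $1\le n\le L$, the batch differences of these three functions are
$$\begin{aligned}d^{\mathcal A}(i,n)&=\max(R,d(i,n))+\min(R,d(i,n+1))-R,\\ d^{\mathcal E}(i,n)&=\mathcal Ed(i,n),\\ d^{\mathcal S}(i,n)&=\mu_2(C-m(i,n))d(i,n)+\mu_2m(i,n-1)d(i,n-1)+\kappa\mathbf 1\{c_i-b<n\le c_i\}.\end{aligned}$$
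Each is a nondecreasing function of the array $d$.

**Step A-2: An invariant class.** Put $\delta=f(1)/(\alpha+\mu_2)$. Consider the functions $X$ for which $p(i,0)\ge0$ and, on $1\le n\le L$, the array $d$ is at least $\delta$ and nondecreasing in both variables. This class is closed and contains $X=-\delta n$. For its members, $p$ is nondecreasing in $n$ and hence nonnegative. We show that $\mathcal T$ preserves the class.

The array $d^{\mathcal A}$ inherits both monotonicity properties, and $d^{\mathcal A}\ge d$. Also, $\mathcal AX(\cdot,0)$ is a maximum of nonincreasing functions of $i$.

The operator $\mathcal E$ acts on $i$ alone, with nonnegative coefficients summing to $\lambda_1+N\nu$. It maps a function with increments $e_i$ to one with increments
$$(N-i)\nu e_i+\lambda_1\mathbf 1\{i<N\}e_{i+1}+(i-1)\nu e_{i-1}.$$
It therefore preserves all the required monotonicity properties.

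For $\mathcal S$, write $d^{\mathcal S}=t_0+t_1+\dots+t_{C-1}$, where
$$t_0=\begin{cases}0,&n\le c_i-b,\\ \kappa,&c_i-b<n\le c_i,\\ \mu_2d(i,n-1),&n>c_i>0,\\ \mu_2d(i,n),&c_i=0,\end{cases}\qquad t_k=\begin{cases}\mu_2d(i,n-1),&1\le k<m(i,n),\\ \mu_2d(i,n),&\text{other }k\ge1.\end{cases}$$
By (1), $\kappa\le\mu_2\delta$. Raising $i$ or $n$ can only move $t_0$ down its list of cases, so $t_0$ is nondecreasing in both variables.

For $k\ge1$ we have $t_k(i,n)\le\mu_2d(i,n)\le t_k(i,n+1)$. Since $m$ is nonincreasing in $i$, the term $t_k$ is also nondecreasing in $i$. Moreover, $d^{\mathcal S}\ge(C-1)\mu_2\delta$ and $\mathcal SX(i,0)=C\mu_2X(i,0)$.

Finally, $f(n)-f(n-1)$ is nondecreasing and at least $f(1)$. The batch differences of $\mathcal TX$ are thus at least
$$\frac{f(1)+(\Lambda-\mu_2)\delta}{\alpha+\Lambda}=\delta.$$
So the class is invariant and contains the fixed point. This proves Lemma 1 for $\alpha>0$.

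**Step A-3: The average criterion.** Let $\alpha\downarrow0$, allowing the costs to depend on $\alpha$ as long as they converge. There are finitely many deterministic stationary policies, and each is unichain. Hence $X_\alpha-X_\alpha(0,0)$ and $\alpha X_\alpha(0,0)$ stay bounded. Every limit point solves (2) with $\alpha=0$ and the limiting costs.

If (1) holds for $\alpha=0$, then it holds for $\alpha>0$ with $r$ replaced by $r\mu_2/(\alpha+\mu_2)$. Passing to the limit proves Lemma 1 for $\alpha=0$.

**Step A-4: The comparison in Theorem 4.** This step does not assume (1). For $\alpha>0$, use the cost $\hat f+g_0-\alpha\hat X_0$. Without online traffic, $\hat X_0$ is then the discounted value function.

Regard $\hat X_0$ as a function of $(i,n)$. With online traffic,
$$(\alpha+\Lambda)(\hat X_0-\mathcal T\hat X_0)(i,n)=\mu_2\big(m(0,n)-m(i,n)\big)\hat d(n)+\kappa C_v(i,n).$$
The right side is nonnegative and nondecreasing in $n$. Thus $\mathcal T\hat X_0\le\hat X_0$, and the batch differences of $\mathcal T\hat X_0$ are at least $\hat d$.

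By the monotonicity in Step A-1, both inequalities persist under iteration. So $X_\alpha\le\hat X_0$ and $d_\alpha\ge\hat d$. By Step A-3, the average problem with cost $\hat f+g_0$ has a solution with $d\ge\hat d$ and gain at most zero. The same function solves the problem with cost $\hat f$, with gain $\hat g\le g_0$. ∎

## References

[1] W. Ni, Y. Zhang, and W. Li, "Task admission control and boundary analysis of cognitive cloud data centers," arXiv:2010.02457, 2020.

[2] B. L. Miller, "A queueing reward system with several customer classes," *Management Science*, vol. 16, 1969.

[3] E. L. Örmeci, A. Burnetas, and J. van der Wal, "Admission policies for a two class loss system," *Stochastic Models*, vol. 17, 2001.

[4] E. L. Örmeci and A. Burnetas, "Dynamic admission control for loss systems with batch arrivals," *Advances in Applied Probability*, vol. 37, pp. 915–937, 2005.

[5] A. Turhan, M. Alanyali, and D. Starobinski, "Optimal admission control in two-class preemptive loss systems," *Operations Research Letters*, vol. 40, 2012.

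[6] A. Ali, S. Wei, and L. Qian, "Optimal admission and preemption control in finite-source loss systems," *Operations Research Letters*, vol. 43, pp. 241–246, 2015.

[7] G. A. J. F. Brouns and J. van der Wal, "Optimal threshold policies in a two-class preemptive priority queue with admission and termination control," *Queueing Systems*, vol. 54, pp. 21–33, 2006.

[8] D. P. Gaver, "A waiting line with interrupted service, including priorities," *Journal of the Royal Statistical Society, Series B*, vol. 24, 1962.

[9] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2005, Chapters 6, 8 and 11.

[10] S. Stidham, "Optimal control of admission to a queueing system," *IEEE Transactions on Automatic Control*, vol. 30, 1985.

[11] G. Koole, "Monotonicity in Markov reward and decision chains: Theory and applications," *Foundations and Trends in Stochastic Systems*, vol. 1, 2006.

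[12] D. L. Jagerman, "Some properties of the Erlang loss function," *Bell System Technical Journal*, vol. 53, 1974.
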